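# Computing Regular Wasserstein Barycenters: Exact Relaxations in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein barycenters of discrete measures are NP-hard to compute when the dimension is part of the input. We show that two standard assumptions from their statistical theory remove this obstacle. If the transport potentials at the barycenter are smooth and strongly convex and a variance inequality holds, then a constant level of the Sherali–Adams hierarchy is exact. The barycenter can then be computed in polynomial time in every dimension. For an explicit range of regularity constants, no variance inequality is needed and the basic semidefinite relaxation is already exact. Both relaxations are Lipschitz stable when the assumptions hold only approximately, and the second yields a polynomial-time estimator with a dimension-free parametric rate. We also prove that regularity alone, with fixed but larger constants, leaves the problem NP-hard.

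## 1 Introduction

We study the computation of the Wasserstein barycenter

$$\min_{\rho\in\mathcal P_2(\mathbb R^d)} F_\nu(\rho)=\sum_{i=1}^n\lambda_iW_2^2(\rho,\nu_i),\tag{1}$$

where the weights $\lambda_i>0$ sum to one and each $\nu_i$ has at most $k$ atoms. This is a standard way of averaging point clouds and distributions in machine learning, where $d$ is often large.

Problem (1) can be solved in polynomial time if either $n$ or $d$ is fixed. Altschuler and Boix-Adserà (2022) proved that it is NP-hard otherwise, and asked which properties of the data make efficient computation possible.

Statistics suggests a candidate. Suppose that each input is the image of the barycenter under the gradient of an $\alpha$-strongly convex and $\beta$-smooth potential. When $\beta-\alpha<1$, empirical barycenters converge at a dimension-free rate (Le Gouic et al., 2023). Together with a variance inequality, this kind of regularity also underlies the analysis of gradient methods for Gaussian inputs (Chewi et al., 2020). To our knowledge, it was open whether these assumptions give a polynomial-time algorithm for general inputs.

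We show that they do. Our algorithms never see the potentials. The analysis uses them to certify that a convex relaxation is exact. For a potential $\varphi$ as above, the shifted function $h=\varphi-\frac\alpha2|\cdot|^2$ is convex and $(\beta-\alpha)$-smooth, so

$$\varphi(z)-\varphi(x)-\langle\nabla\varphi(x),z-x\rangle\ \ge\ \frac\alpha2|z-x|^2+\frac{|\nabla h(z)-\nabla h(x)|^2}{2(\beta-\alpha)}.\tag{2}$$

This inequality involves only two points. It therefore remains available in a relaxation that couples only a few measures at a time.

Our results are the following, with $\kappa=\beta/\alpha$.

- Under regularity and a variance inequality with constant $c$, a linear program of size $(nk)^{O((\beta/c)\log 2\kappa)}$ returns the barycenter exactly. This holds for all $\alpha,\beta$ and $d$.
- If $\beta<3\alpha-1+2\sqrt{\alpha^2+(1-\alpha)^2}$, regularity suffices, and a semidefinite program over $nk\times nk$ matrices is exact. This range contains all pairs with $\beta-\alpha\le1$ and all pairs with $\kappa<2+\sqrt3$.
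- If the inputs are within distance $\varepsilon$ of such a family, both algorithms have error $O(\varepsilon)$, with constants independent of $n,k,d$.
- Without a variance inequality, problem (1) is NP-hard already for $\alpha=1/64$ and $\beta=70$.

Section 2 sets up the tools common to both algorithms. Sections 3 and 4 present the linear and semidefinite relaxations, and Section 5 gives the hardness result. All proofs are in the appendices.

### 1.1 Notations and Definitions

We write $|\cdot|$ for the Euclidean norm and $T_\#b$ for the image of a measure $b$ under $T$. Throughout, $0<\alpha\le1\le\beta$ and $L=\beta-\alpha>0$. Running times refer to rational inputs in the bit model.

An *$(\alpha,\beta)$-model* consists of a *template* $b\in\mathcal P_2(\mathbb R^d)$ and $\alpha$-strongly convex, $\beta$-smooth functions $\varphi_1,\dots,\varphi_n$ on $\mathbb R^d$. We set $T_i=\nabla\varphi_i$ and $\mu_i=(T_i)_\#b$. Each $T_i$ is a bijection of $\mathbb R^d$ and an optimal map from $b$ to $\mu_i$. The template need not be discrete. The *misfit* $\varepsilon$ and the *imbalance* $\eta$ of the model are defined by

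$$\varepsilon^2=\sum_i\lambda_iW_2^2(\nu_i,\mu_i),\qquad \eta^2=\int|g|^2\,db,\qquad\text{where } g=\sum_i\lambda_iT_i-\mathrm{id}.$$

The input has an *$(\alpha,\beta)$-regular barycenter* if there is a model with $\varepsilon=0$ whose template solves (1). The main example is a collection of uniform point clouds with unknown correspondences.

A model satisfies the *variance inequality* with constant $c\in(0,1]$ if

$$F_\mu(\rho)-F_\mu(b)\ge c\,W_2^2(\rho,b)\quad\text{for all }\rho\in\mathcal P_2(\mathbb R^d).\tag{3}$$

Let $B_i(z;x)$ be the left side of (2) for $\varphi_i$. We use the standard bounds

$$\max\Big\{\frac\alpha2|z-x|^2,\ \frac{|T_iz-T_ix|^2}{2\beta}\Big\}\le B_i(z;x)\le\frac\beta2|z-x|^2.\tag{4}$$

We also use the converse of (2). If finitely many points, values and gradients satisfy (2) for all ordered pairs, then an $\alpha$-strongly convex, $\beta$-smooth function on $\mathbb R^d$ interpolates them (Taylor et al., 2017, Theorem 4).

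### 1.2 Related Work

Agueh and Carlier (2011) introduced barycenters and their multimarginal formulation. For discrete inputs this formulation is a linear program with $k^n$ variables (Anderes et al., 2016). Altschuler and Boix-Adserà (2021) solve it in time $(nk)^{O(d)}$. In high dimension, pairwise transport gives constant-factor approximations (von Lindheim, 2023).

First-order methods have global rates for Gaussian inputs (Chewi et al., 2020; Altschuler et al., 2021). For general inputs, the convergence of stochastic gradient descent to the barycenter relies on conditions such as uniqueness of the stationary point (Backhoff-Veraguas et al., 2022). Mirror descent converges in objective value but works with measures on the whole domain (Xu et al., 2026). On the statistical side, Le Gouic et al. (2023) obtain the parametric rate for the exact empirical barycenter when $\beta-\alpha<1$. Hundrieser et al. (2024) show that some restriction on $\beta-\alpha$ is necessary.

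The relaxations that we analyze are standard. The linear hierarchy is due to Sherali and Adams (1990). Sampling arguments show that its constant levels approximate dense problems (de la Vega and Kenyon-Mathieu, 2007). We obtain exactness by combining such an argument with the control variate and the epoch structure of SVRG (Johnson and Zhang, 2013). Semidefinite relaxations of our type appear in shape matching (Huang and Guibas, 2013), multireference alignment (Bandeira et al., 2014) and multimarginal transport (Khoo and Ying, 2019).

Inequality (2) is the interpolation condition of Taylor et al. (2017). We use it in the shifted form that Zhou et al. (2020) apply to second moments of gradient estimators.

## 2 Lifting Local Couplings to the Template

The multimarginal formulation states that

$$\min F_\nu=\sum_i\lambda_i\int|y|^2d\nu_i-\max\ \mathbb E\Big|\sum_i\lambda_iY_i\Big|^2,\tag{5}$$

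where the maximum is over couplings with $Y_i\sim\nu_i$. Under an optimal coupling, the law of $\sum_i\lambda_iY_i$ is a barycenter.

The maximized quantity depends only on the pairwise couplings $\pi_{ij}$, where $\pi_{ii}$ is the diagonal coupling:

$$J(\pi)=\sum_{i,j}\lambda_i\lambda_j\,\mathbb E_{\pi_{ij}}\langle Y_i,Y_j\rangle .$$

Maximizing each term separately is not enough. The correct correspondence is $T_j\circ T_i^{-1}$, which in general is not an optimal map, even when the $T_i$ are linear. Both relaxations therefore maximize $J$ under consistency constraints. They then apply the barycentric rounding also used by von Lindheim (2023):

$$\hat Z_j(y)=\sum_i\lambda_i\,\mathbb E_{\pi_{ij}}[Y_i\mid Y_j=y],\qquad \hat b=\sum_j\lambda_j(\hat Z_j)_\#\nu_j.\tag{6}$$

For the analysis, fix a model. For each $i$, fix a joint law of $(X_i,Y_i)$ such that $X_i\sim b$, $Y_i\sim\nu_i$, and $(T_iX_i,Y_i)$ is an optimal coupling. Put

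$$U_i=T_iX_i,\qquad E_i=Y_i-U_i,\qquad m_2=\int|x|^2db,$$

so that $\sum_i\lambda_i\mathbb E|E_i|^2=\varepsilon^2$. Given a joint law of some of the $Y_i$, its *lift* draws each $X_i$ from its conditional law given $Y_i$, independently across distinct indices. When $\varepsilon=0$, exactness follows once we show that all the lifted $X_i$ coincide.

**Lemma 1 (Benchmark value).** *Some coupling of $\nu_1,\dots,\nu_n$ has value at least*

$$J_0=2\sum_i\lambda_i\mathbb E\langle Y_i,X_i\rangle-m_2 .$$

*Moreover, if $b$ is a barycenter of the $\mu_i$, then $\eta=0$.*

**Lemma 2 (Sufficient conditions for the variance inequality).** *If $\eta=0$ and $L<1$, then (3) holds with $c=1-L$. If $\sum_i\lambda_iT_i=\mathrm{id}$ on $\mathbb R^d$, then (3) holds with $c=\alpha$, for every $\beta$.*

**Remark 1.** These two cases are due to Le Gouic et al. (2023) and Chewi et al. (2020), respectively. Appendix A gives a short proof that covers discrete templates. By Lemma 1 and continuity, the second case applies whenever $b$ is a barycenter of the $\mu_i$ with full support.

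## 3 Barycenters with a Variance Inequality

The first relaxation asks for a true coupling of every $s$ of the inputs.

> **Algorithm 1 (Local linear relaxation).** Input: the measures, the weights and a level $s\ge2$.
>
> 1. For each $S\subseteq[n]$ with $|S|\le s$, introduce a coupling $\pi_S$ of $(\nu_i)_{i\in S}$. Whenever $S'\subset S$, require $\pi_{S'}$ to be the marginal of $\pi_S$.
> 2. Maximize $J(\pi)$ under these linear constraints.
> 3. Output the measure $\hat b$ in (6).

The running time is $(nk)^{O(s)}$ times a polynomial in the input length. The dimension enters only when inner products and averages are computed.

**Theorem 1.** *Suppose that an $(\alpha,\beta)$-model with misfit $\varepsilon$ satisfies (3), and let*

$$s\ \ge\ 1+\Big\lceil\frac{10\beta}{c}\Big\rceil\big(1+\lceil\log_2(8\kappa)\rceil\big).$$

*Then the output of Algorithm 1 satisfies*

$$W_2(\hat b,b)\le\frac{130\,\beta\kappa}{c}\,\varepsilon .$$

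*If $\varepsilon=0$, the unique optimal solution consists of the laws of $(T_iX)_{i\in S}$ with $X\sim b$, and $\hat b=b$.*

For fixed $\alpha,\beta,c$, the barycenter is thus computed exactly in polynomial time. In the second case of Lemma 2, the level is $O(\kappa\log 2\kappa)$.

The proof is in Appendix B, and its idea is as follows. A local solution does not define the random vector $\sum_i\lambda_iY_i$, so we cannot apply (3) to its law. Averaging $r$ sampled terms does give a random vector, but with an error of order $1/r$ even at the true solution. We instead start from an anchor $X\sim b$ and average the vectors $X+T_iX_i-T_iX$. By (4), their variance is bounded by the Bregman divergence between the anchor and the lifted points. The variance inequality then supplies a new anchor with half that divergence. After $O(\log 2\kappa)$ rounds, strong convexity forces the lifted points to coincide.

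**Remark 2.** On exact instances the constants need not be known. One can increase $s$ until $F_\nu(\hat b)$ equals the lower bound that the relaxation gives through (5). This test requires $n$ ordinary transport problems, and it certifies optimality without any assumption on the input.

## 4 Barycenters with Moderately Conditioned Maps

For moderate regularity constants, pairwise couplings and one semidefinite constraint suffice. Define

$$m=1-\alpha,\qquad \ell=\max\{L-1,0\},\qquad \Gamma=\alpha^2-\ell m-\frac{\ell^2}{4}.$$

Solving the quadratic inequality shows that

$$\Gamma>0\iff\beta<3\alpha-1+2\sqrt{\alpha^2+(1-\alpha)^2}.\tag{7}$$

This holds whenever $\beta-\alpha\le1$. It also holds whenever $\kappa<2+\sqrt3$, because $2\sqrt{\alpha^2+m^2}\ge\sqrt3\alpha+m$.

> **Algorithm 2 (Semidefinite relaxation).** Input: the measures, the weights and an accuracy $\zeta\ge0$.
>
> 1. Introduce a symmetric block matrix $\Pi=(\pi_{ij})_{i,j\in[n]}$, where $\pi_{ij}$ is a coupling of $\nu_i$ and $\nu_j$, and $\pi_{ii}=\mathrm{diag}(\nu_i)$.
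> 2. Find such a matrix with $\Pi\succeq0$ that maximizes $J$ up to an additive error $\zeta$.
> 3. Output the measure $\hat b$ in (6).

For $\zeta>0$, the running time is polynomial in the input length and $\log(1/\zeta)$. The exponent does not depend on $\alpha$ or $\beta$. Proofs for this section are in Appendix C.

**Theorem 2.** *Assume (7). For every $(\alpha,\beta)$-model, the output of Algorithm 2 satisfies*

$$W_2(\hat b,b)\le\frac{12}{\Gamma}\big(\varepsilon+\eta+\sqrt\zeta\big).$$

**Proposition 2.1 (Exact recovery).** *Fix $\alpha,\beta$ satisfying (7). If the input has an $(\alpha,\beta)$-regular barycenter $b$, then the semidefinite program has a unique optimal solution, in which $\pi_{ij}$ is the law of $(T_iX,T_jX)$ with $X\sim b$. The measure $b$ can be computed exactly in polynomial time.*

Theorem 2 does not require the template to be a barycenter of the inputs, so it also applies to estimation. Let $\varphi$ be a jointly measurable random potential that is $\alpha$-strongly convex and $\beta$-smooth, and let $\mu=(\nabla\varphi)_\#b^\star$. Suppose that $b^\star$ minimizes $\mathbb EW_2^2(\cdot,\mu)$, with value $\sigma^2<\infty$.

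**Proposition 2.2 (Efficient estimation).** *Assume (7). Let $\mu_1,\dots,\mu_n$ be independent copies of $\mu$, and run Algorithm 2 with equal weights on finitely supported approximations with misfit $\varepsilon$. Then*

$$\mathbb EW_2^2(\hat b,b^\star)\le\frac{432}{\Gamma^2}\Big(\frac{\sigma^2}{n}+\mathbb E\varepsilon^2+\zeta\Big).$$

Le Gouic et al. (2023) prove the rate $\sigma^2/n$ for an exact solution of (1) when $\beta-\alpha<1$. Proposition 2.2 attains this rate in polynomial time and on a larger range.

## 5 Barycenters with Arbitrary Regular Maps

Theorem 1 assumes a variance inequality, and Theorem 2 restricts the regularity constants. Unless $\mathrm P=\mathrm{NP}$, one cannot drop both conditions.

**Theorem 3.** *It is NP-hard to compute the optimal value of (1), even if the weights are equal, each $\nu_i$ is uniform on $k$ points, and the input is promised to have a $(1/64,70)$-regular barycenter.*

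The reduction, given in Appendix D, starts from the familiar fact that two measures on orthogonal segments have several barycenters (see Figure 1 of Carlier et al., 2022). We use one such pair of segments for each vertex of a graph. Additional measures of small weight pass all the binary choices to a single atom, whose cost records the size of a cut.

## 6 Conclusion

Regular transport potentials and a variance inequality make Wasserstein barycenters computable in polynomial time in every dimension. In the range (7), regularity suffices and the basic semidefinite relaxation is exact. For larger constants, regularity alone does not give tractability.

Several limitations remain. The level in Theorem 1 is too large for practical use, and we have no matching lower bound on its exponent. We do not locate the transition between Theorems 2 and 3, nor decide whether a variance inequality without regularity is enough. Finally, our running times are polynomial in the number of atoms, and approximating a continuous measure may itself need exponentially many atoms in its intrinsic dimension.

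## A Technical lemmas with proofs

**Proof of Lemma 1.** Draw one $X\sim b$, and draw each $Y_i$ from its conditional law given $X_i=X$. This is a coupling of the $\nu_i$. Taking expectations in

$$\Big|\sum_i\lambda_iY_i\Big|^2\ge2\sum_i\lambda_i\langle Y_i,X\rangle-|X|^2$$

proves the first claim.

For the second, put $\bar T=\sum_i\lambda_iT_i$. Then

$$F_\mu(\bar T_\#b)\le\sum_i\lambda_i\int|T_i-\bar T|^2db=F_\mu(b)-\eta^2 .$$

So $\eta=0$ if $b$ is a minimizer. ∎

**Proof of Lemma 2.** Let $\psi_i=\varphi_i-\frac12|\cdot|^2$ and $\psi=\sum_i\lambda_i\psi_i$. Expanding the squares gives

$$|z-T_ix|^2-|x-T_ix|^2=2B_i(z;x)-2\psi_i(z)+2\psi_i(x).$$

Every coupling of $\rho$ and $\mu_i$ has the form $(Z,T_iX)$ with $X\sim b$. Integrate the identity against an optimal one, use (4), and sum over $i$:

$$F_\mu(\rho)-F_\mu(b)\ge\alpha W_2^2(\rho,b)-2\int\psi\,d(\rho-b).$$

If $\sum_i\lambda_iT_i=\mathrm{id}$ everywhere, then $\psi$ is constant and the integral vanishes.

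If $\eta=0$, then $\nabla\psi=0$ holds $b$-almost everywhere. For such $x$ and all $z$, we have $\psi(z)-\psi(x)\le\frac{\beta-1}2|z-x|^2$. The integral is therefore at most $\frac{\beta-1}{2}W_2^2(\rho,b)$. ∎

## B Proofs for Section 3

By (3), $b$ is a barycenter of the $\mu_i$. Lemma 1 then gives $\sum_i\lambda_iT_i=\mathrm{id}$ $b$-almost everywhere. Fix an optimal solution $(\pi_S)$.

### B.1 Sampling from a local solution

Draw $I_1,\dots,I_s$ independently from $\lambda$. Given these indices, draw the variables $(X_i,Y_i)$ from the lift of $\pi_{\{I_1,\dots,I_s\}}$. In this appendix, a numerical subscript or a subscript $a,a'$ refers to a *position*. Thus $X_a,Y_a,U_a,E_a,T_a,\varphi_a,B_a$ denote the objects with index $I_a$.

The triples $\omega_a=(I_a,X_a,Y_a)$ are exchangeable, and $J=\mathbb E\langle Y_1,Y_2\rangle$. Since the $\pi_S$ are consistent, $I_a$ is independent of $(\omega_{a'})_{a'\ne a}$.

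Consequently, let $V$ and $X\sim b$ be square-integrable functions of the positions other than $a$ and of independent auxiliary randomness. Averaging over $I_a$ gives

$$\mathbb E\langle V,T_aX\rangle=\mathbb E\langle V,X\rangle,\qquad \mathbb E\varphi_a(X)=\mathbb E\varphi_a(X_a).\tag{8}$$

We also have $\mathbb E\langle U_a,X_a\rangle=m_2$, and hence $F_\mu(b)=\mathbb E|U_1|^2-m_2$. Define

$$G=\mathbb E\langle U_1,U_2\rangle-m_2 .$$

An *anchor of depth $t$* is a random vector with law $b$ that depends only on $\omega_1,\dots,\omega_t$ and on independent auxiliary randomness. For such an $X$ and distinct positions $a,a'>t$, put

$$\mathcal B(X)=\mathbb EB_a(X;X_a),\qquad \mathcal N(X)=\mathbb E\langle U_a-X,U_{a'}-X\rangle .$$

By exchangeability, these do not depend on $a,a'$. By (8), $\mathcal B(X)=m_2-\mathbb E\langle U_a,X\rangle$. Expanding $\mathcal N$ then yields

$$\mathcal N(X)=G+2\mathcal B(X)\quad\text{for every anchor }X\text{ of depth at most }s-2.\tag{9}$$

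**Lemma 3 (Anchor contraction).** *Let $r=\lceil10\beta/c\rceil$, and suppose that $G\ge-\gamma$ with $\gamma\ge0$. For each anchor $X$ of depth $t\le s-2r$, there is an anchor $X'$ of depth $t+r$ with*

$$\mathcal B(X')\le\tfrac12\mathcal B(X)+2\gamma/c .$$

*Proof.* For $a>t$, let $\Delta_a=U_a-T_aX$. Write $\mathcal N=\mathcal N(X)$ and $Q=\mathbb E|\Delta_a|^2$. Two applications of (8) give $\mathbb E\langle\Delta_a,\Delta_{a'}\rangle=\mathcal N$ for $a\ne a'$. By (4), $Q\le2\beta\mathcal B(X)$.

Let $\bar\Delta$ be the average of $\Delta_a$ over positions $t+1,\dots,t+r$. Let $\bar\Delta'$ be the average over the next $r$ positions, which we call the second batch. With $e=(Q-\mathcal N)/r$,

$$\mathbb E|\bar\Delta|^2=\mathcal N+e,\qquad \mathbb E|\bar\Delta-\bar\Delta'|^2=2e.\tag{10}$$

In particular $e\ge0$. Since $\mathcal N\ge-\gamma$ by (9),

$$e\le\frac{2\beta\mathcal B(X)+\gamma}{r}.\tag{11}$$

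Set $Z=X+\bar\Delta$, and take distinct $a,a'$ in the second batch. By (8) and (10),

$$\mathbb E\langle U_a-Z,U_{a'}-Z\rangle=\mathcal N-2\mathcal N+(\mathcal N+e)=e.$$

As $Z$ is independent of $I_a$, the pair $(Z,U_a)$ conditioned on $I_a=i$ couples the law of $Z$ with $\mu_i$. Therefore

$$F_\mu(\mathrm{law}\,Z)\le\mathbb E|U_a-Z|^2=e+\mathbb E|U_1|^2-\mathbb E\langle U_1,U_2\rangle=F_\mu(b)+e-G.$$

By (3), the distance $W=W_2(\mathrm{law}\,Z,b)$ satisfies $cW^2\le e+\gamma$.

Draw $X'$ given $Z$ from an optimal coupling with $b$, using new auxiliary randomness. Then $X'$ is an anchor of depth $t+r$, and $\mathbb E|Z-X'|^2=W^2$. Using (8) and averaging over the second batch,

$$\begin{aligned}\mathcal N(X')&=e+2\mathbb E\langle U_a-Z,Z-X'\rangle+W^2\\&=e+2\mathbb E\langle\bar\Delta'-\bar\Delta,Z-X'\rangle+W^2\\&\le 3e+2W^2 .\end{aligned}$$

Now (9), (11), $c\le1\le\beta$ and $r\ge10\beta/c$ give

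$$2\mathcal B(X')\le3e+\frac{2(e+\gamma)}c+\gamma\le\frac{5e+3\gamma}{c}\le\mathcal B(X)+\frac{4\gamma}c.\qquad∎$$

### B.2 Proof of Theorem 1

The vector $X_1$ is an anchor of depth one. Put $\mathcal B_0=\mathcal B(X_1)$ and $u=\sqrt{2\beta\mathcal B_0}$. By (4), $\mathbb E|U_2-T_2X_1|^2\le u^2$.

The marginals of any true coupling are feasible, so Lemma 1 gives $J\ge J_0$. The two sides are

$$J=m_2+G+2\mathbb E\langle E_1,U_2\rangle+\mathbb E\langle E_1,E_2\rangle,\qquad J_0=m_2+2\mathbb E\langle E_1,X_1\rangle .$$

By (8) and the Cauchy–Schwarz inequality,

$$G\ge-2\mathbb E\langle E_1,U_2-T_2X_1\rangle-\varepsilon^2\ge-\gamma,\qquad\text{where }\gamma=2\varepsilon u+\varepsilon^2 .$$

Apply Lemma 3 a total of $p=\lceil\log_2(8\kappa)\rceil$ times, starting from $X_1$. This is allowed because $s\ge1+(p+1)r$. We obtain an anchor $X$ of depth $1+pr$ with

$$\mathcal B(X)\le\frac{\mathcal B_0}{8\kappa}+\frac{4\gamma}{c}.$$

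For two later positions $a,a'$, exchangeability and (4) give

$$\mathcal B_0\le\frac\beta2\mathbb E|X_a-X_{a'}|^2\le2\beta\,\mathbb E|X_a-X|^2\le4\kappa\mathcal B(X).$$

Hence $\mathcal B_0\le32\kappa\gamma/c$. With $K=64\beta\kappa/c$, this reads $u^2\le K(2\varepsilon u+\varepsilon^2)$, so $u\le(2K+1)\varepsilon$.

By the definition of the lift, $\hat b$ is the law of $\mathbb E[Y_2\mid\omega_1]$. Also $\mathbb E[T_2X_1\mid\omega_1]=X_1$. Jensen's inequality yields

$$W_2(\hat b,b)\le\big(\mathbb E|Y_2-T_2X_1|^2\big)^{1/2}\le u+\varepsilon\le\frac{130\beta\kappa}{c}\,\varepsilon .$$

If $\varepsilon=0$, then $\mathcal B_0=0$, so $X_1=X_2$ almost surely. Every pair of indices is drawn with positive probability. Hence, under each $\pi_S$, all the points $T_i^{-1}Y_i$ coincide, which determines $\pi_S$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

**A semi-inner product.** Lift each $\pi_{ij}$. For formal sums $V=\sum_iV_i(X_i,Y_i)$ of square-integrable vector-valued functions, define

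$$\langle V,V'\rangle_*=\sum_{i,j}\mathbb E_{\pi_{ij}}\langle V_i,V'_j\rangle .$$

This form is positive semidefinite. Indeed, replacing each $V_i$ by $\mathbb E[V_i\mid Y_i]$ preserves the off-diagonal terms of $\langle V,V\rangle_*$ and does not increase the diagonal ones. The resulting sum is nonnegative because $\Pi\succeq0$.

On expressions involving at most two indices, the form is a true expectation. Pointwise inequalities such as (2) therefore apply to those expressions.

For expressions with free indices $i,j$, we write $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ for $\langle\cdot,\cdot\rangle_*$ averaged over independent $i,j\sim\lambda$, and $\|\cdot\|$ for the associated seminorm. A bar denotes the $\lambda$-average. Set

$$D=\bar Y-\bar X,\qquad \xi_i=X_i-\bar X,\qquad v=\|\xi_i\|,\qquad\theta_0=\varepsilon+\eta.$$

Then $\|\bar Y-X_j\|^2=\|D\|^2+v^2$ and $\|X_i-X_j\|^2=2v^2$. With the shifted maps $H_i=T_i-\alpha\,\mathrm{id}$, put

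$$\Delta_{ij}=H_iX_i-H_iX_j,\qquad q=\|\Delta_{ij}\|^2/L .$$

**Optimality.** Every true coupling gives a feasible $\Pi$. By Lemma 1,

$$-\zeta\le J-J_0=\|\bar Y-X_j\|^2+2\langle\!\langle U_i+E_i,X_j-X_i\rangle\!\rangle .$$

Both $X_i$ and $X_j$ have law $b$, so $\mathbb E\langle U_i,X_j-X_i\rangle=-\mathbb EB_i(X_j;X_i)$. By (2), the $U_i$ term above is at most $-2\alpha v^2-q$. The $E_i$ term equals $-2\langle\!\langle E_i,\xi_i\rangle\!\rangle$, which is at most $2\varepsilon v$. Since $1-2\alpha=m^2-\alpha^2$, we get

$$\alpha^2v^2\le\|D\|^2+m^2v^2-q+2\varepsilon v+\zeta.\tag{12}$$

**Row and column means.** The column means of the array $(\Delta_{ij})$ are

$$C_j=\sum_i\lambda_i\Delta_{ij}=D-m\xi_j-\bar E-g(X_j).$$

Its centered row means are $R_i=\sum_j\lambda_j\Delta_{ij}-\bar C$. Write $u=\|C_j\|$ and $w=\|R_i\|$. The arrays $C_j$, $R_i$ and $\Delta_{ij}-C_j-R_i$ are mutually orthogonal, so

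$$u^2+w^2\le Lq.\tag{13}$$

Since $\|\bar E\|\le\varepsilon$ and $\|g(X_j)\|=\eta$,

$$\|D\|^2+m^2v^2=\|D-m\xi_j\|^2\le(u+\theta_0)^2.\tag{14}$$

Adding (2) in its two orders gives $|\Delta_{ij}|^2\le L\langle\Delta_{ij},X_i-X_j\rangle$. Therefore

$$q\le\langle\!\langle R_i,\xi_i\rangle\!\rangle-\langle\!\langle C_j,\xi_j\rangle\!\rangle\le wv+mv^2+\eta v.\tag{15}$$

**Combining the bounds.** We use (13) and (15), and maximize over $w$:

$$u^2-q\le\ell q-w^2\le\Big(\frac{\ell^2}4+\ell m\Big)v^2+\ell\eta v,\tag{16}$$

$$u^2\le\Big(\frac{L^2}4+Lm\Big)v^2+L\eta v\le\Big[\Big(\frac L2+m\Big)v+\eta\Big]^2 .$$

The condition $\Gamma>0$ gives $(\ell/2+m)^2<\alpha^2+m^2\le1$. Thus $\ell<2$ and $L/2+m<3/2$, so $u\le\frac32v+\eta$. Substituting (14) and (16) into (12),

$$\Gamma v^2\le(\ell\eta+2\varepsilon)v+2u\theta_0+\theta_0^2+\zeta\le5\theta_0v+3\theta_0^2+\zeta.\tag{17}$$

Let $\theta=\theta_0+\sqrt\zeta$. Then $\Gamma v^2\le5\theta v+3\theta^2$. As $\Gamma\le1$, this gives $v\le5.55\,\theta/\Gamma$. By (14),

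$$\|D\|\le\tfrac32v+2\theta\le10.33\,\theta/\Gamma .$$

Hence $\|\bar Y-X_j\|\le12\,\theta/\Gamma$.

**Rounding.** The vector $V_j=\hat Z_j(Y_j)-X_j$ is a function of $(X_j,Y_j)$. By (6) and the conditional independence in the lift, $\langle\bar Y-X_j,V_j\rangle_*=\mathbb E|V_j|^2$. The Cauchy–Schwarz inequality gives

$$W_2(\hat b,b)\le\|V_j\|\le\|\bar Y-X_j\|\le12\,\theta/\Gamma.\qquad∎$$

### C.2 Running time and proof of Proposition 2.1

Let $w_0$ be the smallest mass of an input atom. We first exhibit a ball of feasible points inside the affine space defined by the equality constraints.

On this affine space, $f^\top\Pi f$ equals $(\sum_i\int f_i\,d\nu_i)^2$ plus the same quadratic form evaluated at the centered functions $f_i-\int f_i\,d\nu_i$. At the independent coupling, the form on centered functions is at least $w_0$ times their squared Euclidean norm. Moreover, all entries of the off-diagonal blocks are at least $w_0^2$. So the Frobenius ball of radius $w_0^2$ around this point, within the affine space, is feasible.

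The feasible set is also bounded. The ellipsoid method (Grötschel et al., 1988), followed by a small move toward the center of this ball, finds a feasible $\zeta$-optimal point in time polynomial in the input length and $\log(1/\zeta)$.

Under the hypothesis of the proposition, $\varepsilon=0$, and $\eta=0$ by Lemma 1. Then (17) becomes

$$\sum_{i,j}\lambda_i\lambda_j\mathbb E|X_i-X_j|^2=2v^2\le2\zeta/\Gamma .$$

Taking $\zeta=0$ identifies the unique optimal solution.

For the algorithm, let $\lambda_0=\min_i\lambda_i$, and let $\delta_0$ be the smallest distance between two atoms of $\nu_1$. The case of a single atom is trivial. Distinct atoms of $b$ are at least $\delta_0/\beta$ apart, so

$$\mathbb P(X_i\ne X_1)\le\frac{2\beta^2\zeta}{\Gamma\lambda_0^2\delta_0^2}.$$

This is less than $w_0/2$ for a choice of $\zeta$ with polynomial bit length. For each atom $y$ of $\nu_1$, the most likely value of $Y_i$ given $Y_1=y$ is then $T_iT_1^{-1}y$. The $\lambda$-average of these values is $T_1^{-1}y$. Giving this point the mass of $y$ recovers $b$. ∎

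### C.3 Proof of Proposition 2.2

The second part of the proof of Lemma 1, with expectation in place of the weighted sum, gives $\mathbb E\nabla\varphi=\mathrm{id}$ in $L^2(b^\star)$. The maps $T_i-\mathrm{id}$ are therefore independent centered elements of this Hilbert space, each with second moment $\sigma^2$. So $\mathbb E\eta^2=\sigma^2/n$.

Apply Theorem 2 with template $b^\star$, and use $(\varepsilon+\eta+\sqrt\zeta)^2\le3(\varepsilon^2+\eta^2+\zeta)$. ∎

## D Proof for Section 5 (Theorem 3)

We reduce from unweighted Max-Cut, which is NP-hard (Garey et al., 1976).

### D.1 The instance

Take a simple graph on $[N]$ with $N\ge2$. Let $v_i$ be row $i$ of an oriented incidence matrix, divided by $N$. Then $|v_i|\le1$, and

$$\Big|\sum_is_iv_i\Big|^2=\frac{4\,\mathrm{cut}(s)}{N^2}\qquad\text{for }s\in\{\pm1\}^N .$$

Add orthonormal coordinate vectors $f_l,p_l,q_l$ for $l\in[N]$, orthogonal to all the $v_i$. Put $w_i=q_i+v_i$. We define $N+2$ measures, each uniform on $2N+1$ points of norm at most $\sqrt2$:

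- $\nu_A$ has atoms $0$ and $f_l\pm p_l$ for $l\in[N]$.
- $\nu_B$ has atoms $0$ and $f_l\pm q_l$ for $l\in[N]$.
- For $i\in[N]$, $\nu_i$ is obtained from $\nu_A$ by replacing the atoms $0$ and $f_i+p_i$ with $w_i$ and $-w_i$.

The weights are proportional to $(1,1,\delta,\dots,\delta)$, where $\delta=1/(32N^2)$. Repeating each of $\nu_A$ and $\nu_B$ exactly $32N^2$ times gives the same objective with equal weights.

Write $S=Y_A+Y_B$ and $R=\sum_{i=1}^NY_i$. By (5), the problem is to maximize $\mathbb E|S+\delta R|^2$.

For $s\in\{\pm1\}^N$, let $\pi^s$ be the coupling that is uniform on the following $2N+1$ tuples.

| Tuple | $Y_A$ | $Y_B$ | $Y_i$ |
|---|---|---|---|
| central | $0$ | $0$ | $-s_iw_i$ |
| $(l,+)$ | $f_l+p_l$ | $f_l+s_lq_l$ | $s_iw_i$ if $i=l$, and $f_l+p_l$ otherwise |
| $(l,-)$ | $f_l-p_l$ | $f_l-s_lq_l$ | $f_l-p_l$ |

By orthogonality, $|S+\delta R|^2$ does not depend on $s$ on the tuples $(l,\pm)$. On the central tuple it equals $\delta^2(N+4\,\mathrm{cut}(s)/N^2)$. Thus

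$$\mathbb E_{\pi^s}|S+\delta R|^2=C+\frac{4\delta^2}{N^2(2N+1)}\,\mathrm{cut}(s),\tag{18}$$

where $C$ is computed by taking $s=(1,\dots,1)$.

Fix a maximum cut $s$. It remains to show that $\pi^s$ is optimal and that its barycenter is regular.

### D.2 Optimality

Let $\chi(y)=\mathbf 1\{y\ne0\}$. Let $u_i(\pm w_i)=0$, and let $u_i=1$ on the other atoms of $\nu_i$. Consider

$$\Phi=\big[2\langle Y_A,Y_B\rangle-\chi(Y_A)-\chi(Y_B)\big]+2\delta\sum_{i=1}^N\big[\langle S,Y_i\rangle-u_i(Y_i)\big]+\delta^2|R|^2 .$$

This differs from $|S+\delta R|^2$ by a sum of functions of single variables, whose mean is the same under every coupling. It therefore suffices to show that, for each value of $Y_A$, the corresponding tuple of $\pi^s$ maximizes $\Phi$.

Call $(Y_A,Y_B)$ *aligned* if both are zero or both involve the same $f_l$. The first bracket is $0$ on aligned pairs and at most $-1$ otherwise. On aligned pairs, the score $\langle S,y\rangle-u_i(y)$ over atoms $y$ of $\nu_i$ behaves as follows, where $\tau=\pm1$.

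| $S$ | Maximizers $y$ | Maximum score |
|---|---|---|
| $0$ | $w_i$ and $-w_i$ | $0$ |
| $2f_i+p_i+\tau q_i$ | $\tau w_i$ | $1$ |
| $2f_i-p_i+\tau q_i$ | $f_i-p_i$ | $2$ |
| $2f_l\pm p_l+\tau q_l$, with $l\ne i$ | $f_l\pm p_l$, with the same sign | $2$ |

In each row, every other atom has a score lower by at least $1$.

The tuples of $\pi^s$ are aligned and use only maximizers, so they have $\Phi\ge0$. A tuple that is not aligned has

$$\Phi\le-1+8\delta N+2\delta^2N^2<0 .$$

Among aligned tuples, the sum of the maximum scores depends only on $Y_A$. Using a non-maximizer loses at least $2\delta$, while the last term of $\Phi$ lies in $[0,2\delta^2N^2]$ and $2\delta^2N^2<2\delta$.

So only aligned tuples of maximizers need to be compared. If $Y_A\ne0$, they all have the same value of $|R|^2$. If $Y_A=0$, a maximum cut maximizes $|R|^2$. Hence $\pi^s$ is optimal. By (5) and (18), the optimal value of (1) determines the size of a maximum cut.

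### D.3 Regularity

The barycenter given by $\pi^s$ has atoms $z=(S+\delta R)/(2+N\delta)$. They satisfy

$$|z|\le\sqrt2,\qquad |z-S/2|\le\sqrt2N\delta .$$

Fix one input measure, and let $y(z)$ be its atom in the tuple that produces $z$. For $\nu_A$ and $\nu_B$, put $u=\chi$. For $\nu_i$, put $u=u_i$, except that $u(s_iw_i)=1/2$.

On every tuple of $\pi^s$, the atom $y(z)$ maximizes $\langle S,y\rangle-u(y)$ with margin at least $1/2$. For $\nu_i$, this follows from the table of scores. For $\nu_A$ and $\nu_B$, the assigned atom scores $0$ against $-1$ on the central tuple, and $2$ against at most $0$ on the other tuples.

Halving the scores and replacing $S/2$ by $z$, we find that $y(z)$ maximizes $\langle z,y\rangle-u(y)/2$ with margin at least

$$\tfrac14-\sqrt2N\delta\cdot2\sqrt2\ge\tfrac18 .$$

In particular, distinct tuples give distinct atoms $z$.

Assign to $z$ the gradient $y(z)$ and the value $\varphi(z)=\langle z,y(z)\rangle-u(y(z))/2$. For $z'\ne z$, the margin at $z'$ gives

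$$\varphi(z')-\varphi(z)-\langle y(z),z'-z\rangle\ge\tfrac18 .$$

All squared distances between the points, and between the gradients, are at most $8$. For $\alpha=1/64$ and $\beta=70$, the right side of (2) is therefore at most

$$4\alpha+\frac{4(1+\alpha)^2}{\beta-\alpha}<\frac18 .$$

The interpolation theorem extends these data to an $\alpha$-strongly convex, $\beta$-smooth potential. Its gradient pushes the barycenter to the chosen input measure. The barycenter is thus $(1/64,70)$-regular. ∎
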